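\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\up}[1]{\lceil #1\rceil_2}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}

\title{Simpler Distributed Algorithms for Euclidean Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the communication bounds of Cohen-Addad, Wang, Woodruff, and Zhou for building $(1+\eps)$-strong coresets for Euclidean $(k,z)$-clustering, when $n$ points of $[\Delta]^d$ are spread over $s$ sites. The protocol uses $\tO(sk+dk/\eps^{2+z}+dk\log(n\Delta))$ bits in the coordinator model and $\tO(s\log(n\Delta)+dk/\eps^{2+z}+dk\log(n\Delta))$ bits in the blackboard model. It rests on the observation that a site needs only a cluster label and a distance bound for each of its points, and never the location of a center. One approximate nearest neighbor query per site and center then replaces the local coresets, dimension reduction, and coordinatewise searches of the original protocol. We also give a short proof of the underlying sampling theorem, which the original argument imports.
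\end{abstract}

\section{Introduction}
Euclidean $(k,z)$-clustering asks for a set $C\subset\R^d$ of at most $k$ centers that minimizes
\[
\cost(X,C):=\sum_{x\in X}\dist(x,C)^z,\qquad \dist(x,C):=\min_{c\in C}\|x-c\|,
\]
for a given multiset $X$ of $n$ points. The exponent $z\ge1$ is a fixed constant; $z=1$ is $k$-median and $z=2$ is $k$-means. In the distributed version, $X$ lies in the grid $[\Delta]^d=\{1,\dots,\Delta\}^d$ and is split into parts $X_1,\dots,X_s$ held by $s$ sites. The resource to be minimized is the number of bits communicated.

The sites are to produce a strong coreset, that is, a weighted set whose cost is within a factor $1\pm\eps$ of $\cost(X,C)$ for every $C$. Offline, $\tO(k/\eps^{2+z})$ points suffice~\cite{CLSS22}; see~\cite{HLW24,HHLX26} for the optimal size in all regimes. Sending one such coreset from each site multiplies this size by $s$ and by the $d\log\Delta$ bits of a point. Following~\cite{BEL13,CSWZ16}, Cohen-Addad, Wang, Woodruff, and Zhou~\cite{CWWZ26} showed that $s$ need not multiply $d$, and that the powers of $1/\eps$ need multiply neither $s$ nor $\log(n\Delta)$.

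\subsection{Our Contributions}
We give a simpler proof of both main theorems of~\cite{CWWZ26}. As there, $\tO(f)$ means $O(f)\cdot\mathrm{polylog}(f)$, only communication is charged, and coreset points need not be input points.

\paragraph{The coordinator model.}
Each site has a private channel to a coordinator, who must output the coreset. All coins are private.

\begin{theorem}[Clustering in the coordinator model]\label{thm:coord}
For every $\eps\in(0,1)$, there is a protocol in the coordinator model that outputs a $(1+\eps)$-strong coreset for $(k,z)$-clustering with probability at least $0.99$ and, in the worst case, communicates $\tO\left(sk+\frac{dk}{\eps^{2+z}}+dk\log(n\Delta)\right)$ bits.
\end{theorem}

\paragraph{The blackboard model.}
Every message is written on a board that all sites can read, and the contents of the board must specify the coreset. Coins are again private.

\begin{theorem}[Clustering in the blackboard model]\label{thm:board}
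For every $\eps\in(0,1)$, there is a protocol in the blackboard model that outputs a $(1+\eps)$-strong coreset for $(k,z)$-clustering with probability at least $0.99$ and, in the worst case, communicates $\tO\left(s\log(n\Delta)+\frac{dk}{\eps^{2+z}}+dk\log(n\Delta)\right)$ bits.
\end{theorem}

Theorems~1.1 and~1.2 of~\cite{CWWZ26} have $\min(\eps^4,\eps^{2+z})$ in place of $\eps^{2+z}$, so our bounds are the same for $z\ge2$ and smaller for $z<2$. We do not pursue two side results of that paper: a bound on the number of rounds in its bicriteria stage, and a remark on the offline bound $\tO(k^{4/3}/\eps^2)$ for $k$-median.

\paragraph{Technical and algorithmic simplifications.}
We keep the outline of~\cite{CWWZ26}: find a rough solution by lazy adaptive sampling, sample by sensitivity, and send the sample at low precision. Figure~\ref{fig:compare} lists what changes. Its last row concerns the largest ingredient. The sampling theorem of Bansal et al.~\cite{BCP24} is stated for $k$-means and $k$-median, with every point assigned to the nearest of $k$ centers. It is used in~\cite{CWWZ26} for general $z$, and is extended there to more centers and to approximate assignments by appeal to its proof. We prove the required statement directly. Our only outside tools are the inequalities of Hoeffding and Bernstein and Newman's theorem on private coins.

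\begin{figure}[ht]
\centering\small
\begin{tabular}{|p{0.21\linewidth}|p{0.40\linewidth}|p{0.29\linewidth}|}\hline
Task & \cite{CWWZ26} & This paper\\\hline\hline
Telling a site about a center (coordinator) & Local coresets, derandomized Johnson--Lindenstrauss, and two searches per coordinate using a greater-than protocol & One nearest neighbor query (Lemma~\ref{lem:nn})\\\hline
Statistics needed besides the total cost & Size and cost of every cluster, and total sensitivity of every site & Rough cluster sizes (Lemma~\ref{lem:count})\\\hline
Sending a sampled point & Floating-point offsets (blackboard), coordinatewise searches (coordinator) & Residues of the coordinates, in both models (Lemma~\ref{lem:encode})\\\hline
Analysis of the sample & Imported from~\cite{BCP24} & Two lemmas (Appendix~\ref{app:sampling})\\\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{fig:compare}
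\end{figure}

\section{Preliminaries}\label{sec:prelims}
A \emph{query} is a nonempty set $C\subset\R^d$ of at most $k$ points, and $\OPT$ is the least value of $\cost(X,C)$ over all queries. We write $a\lesssim b$ for $a=O(b)$ and $a_+$ for $\max(a,0)$. Implicit constants depend only on $z$, and logarithms are binary. We use $(a+b)^z\lesssim a^z+b^z$ for $a,b\ge0$ without comment.

\begin{definition}[Coreset]
A finite set of points $q\in\R^d$ with weights $w_q>0$ is a $(1+\eps)$-strong coreset for $X$ if $\left|\sum_q w_q\dist(q,C)^z-\cost(X,C)\right|\le\eps\cost(X,C)$ for every query $C$.
\end{definition}

\paragraph{Conventions.}
All parties know $n,s,d,k,\Delta,\eps$. We assume that $n\ge2$ and that no $X_i$ is empty, since an empty site can say so with one bit. We take $\eps\le1/2$ and prove error $O(\eps)$, which suffices after rescaling. For a large constant $L_0$, put
\[
L:=L_0+\left\lceil\log\frac{sdk\log(n\Delta)}{\eps}\right\rceil,\qquad K:=kL,\qquad\lambda:=\frac{L^4}{\eps^{2+z}}.
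\]
Below, $\tO$ hides powers of $L$. This agrees with the theorems, since $L$ is logarithmic in each of the two bounds. An event is \emph{likely} if its probability is $1-O(1/L)$, with a constant independent of $L_0$. We need a bounded number of likely events, so for large $L_0$ they all hold with probability at least $0.99$. A communication bound that is likely becomes a worst-case bound by halting the protocol when it is reached.

For $t>0$, let $\up{t}$ be the least number $2^\ell\ge t$ with $\ell\in\mathbb Z$, and let $\up{0}=0$. Every nonzero power of two that we send has exponent $O(\log(nd\Delta/\eps))$ in absolute value, and so takes $O(L)$ bits.

\begin{fact}[Hoeffding's and Bernstein's inequalities]
Let $Z$ be a sum of independent random variables $Z_i$, and let $t>0$. If $Z_i$ ranges over an interval of length $b_i$, then $\Pr[|Z-\E Z|\ge t]\le2\exp(-2t^2/\sum_ib_i^2)$. If $|Z_i-\E Z_i|\le b$ for all $i$ and $\operatorname{Var}Z\le V$, then $\Pr[|Z-\E Z|\ge t]\le2\exp(-t^2/(2V+2bt/3))$.
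\end{fact}

\begin{fact}[Newman~\cite{New91}]\label{fact:newman}
Consider a two-party task with $N$ possible input pairs, each with a set of acceptable outputs. For any $\delta\in(0,1/2)$, a public-coin protocol can be turned into a private-coin protocol with additional error $\delta$ and $O(\log\log N+\log(1/\delta))$ additional bits.
\end{fact}
\noindent
(By Hoeffding's inequality, some fixed list of $O(\delta^{-2}\log N)$ outcomes of the coins reproduces the error probability on every input to within $\delta$. One party sends a random index into this list.)

\paragraph{Labels and radii.}
Given a list $S=(c_1,c_2,\dots)$ of at most $K$ centers, every point $x$ will carry a \emph{label} $j(x)$ and a \emph{radius} $\rho_x\ge\|x-c_{j(x)}\|$. The label need not name the nearest center. The points with label $j$ form \emph{cluster} $j$, of size $n_j$, and we write $D:=\sum_x\rho_x^z$.

\paragraph{Sensitivity sampling.}
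Given probabilities $p_x\in(0,1]$, keep each point $x$ independently with probability $p_x$. Its weight is $W_x:=1/p_x$ if it is kept, and $W_x:=0$ otherwise. Appendix~\ref{app:sampling} proves the following statement, which involves no communication.

\begin{theorem}\label{thm:sampling}
Let $X\subset\R^d$ be a finite multiset with labels and radii, and let $R\ge D$. Suppose that $\sum_xp_x\le2^{O(L)}$ and that, with the convention $0/0=0$,
\[
p_x\ge\min\left\{1,\ \lambda\left(\frac{k\rho_x^z}{R}+\frac1{n_{j(x)}}\right)\right\}\qquad\text{for all }x\in X.
\]
Then it is likely that $\left|\sum_xW_x\dist(x,C)^z-\cost(X,C)\right|\lesssim\eps\,(\cost(X,C)+R)$ for all queries $C$ simultaneously.
\end{theorem}

\paragraph{Adaptive sampling.}
We allow the radii to overestimate distances by a constant factor and an additive slack:
\begin{equation}\label{eq:inv}
\|x-c_{j(x)}\|\le\rho_x\le9\dist(x,S)+8\gamma_x,\qquad\text{where }\sum_x\gamma_x^z\le2^z\,\OPT.
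\end{equation}
Here the numbers $\gamma_x\ge0$ are fixed in advance. The argument of Aggarwal, Deshpande, and Kannan~\cite{ADK09} tolerates this slack.

\begin{lemma}\label{lem:adaptive}
Start from any first center, and repeatedly append to $S$ a point $x\in X$ drawn with probability $\rho_x^z/D$, until $|S|=K$ or $D=0$. Suppose that \eqref{eq:inv} holds after each center is added and that radii never increase. Then it is likely that $D\lesssim\OPT$ at the end.
\end{lemma}
\begin{proof}
Let $A$ be a nonempty cluster of an optimal solution, with center $c$, and define $r$ by $|A|r^z=\cost(A,\{c\})$. The \emph{core} of $A$ consists of its points within distance $2r$ of $c$. By Markov's inequality it contains at least half of $A$. Call $A$ \emph{settled} if $\dist(c,S)\le4r$. We always have
\[
\cost(A,S)\lesssim|A|\,(r^z+\dist(c,S)^z).
\]
If $A$ is settled, the right side is $O(\cost(A,\{c\}))$. Otherwise every core point has $\rho_x\ge\dist(x,S)\ge\dist(c,S)/2\ge r$, so the right side is at most a constant times the sum of $\rho_x^z$ over the core. Let $U$ be the union of the cores of the unsettled clusters. By \eqref{eq:inv}, for some constant $\beta$,
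\[
D\le\beta\Big(\OPT+\sum_{x\in U}\rho_x^z\Big).
\]
Hence a step taken while $D>2\beta\,\OPT$ picks a point of $U$, and so settles a new cluster, with probability at least $1/(2\beta)$. At most $k$ clusters can be settled, so the expected number of such steps is at most $2\beta k$. If $D>2\beta\,\OPT$ at the end, then there were $K-1$ of them, which has probability at most $2\beta k/(K-1)=O(1/L)$.
\end{proof}

\section{Technical Overview}
\paragraph{The previous approach.}
The main obstacle is in the coordinator model. Adaptive sampling requires each site to follow the distances from its points to the centers, but the budget allows only $\tO(1)$ bits per site and center. In~\cite{CWWZ26}, each site receives an approximate location of each center, in a space of low dimension, one coordinate at a time.

\paragraph{Radii in place of locations.}
Let $c$ be a new center, let $y$ be an approximate nearest neighbor of $c$ among $k$ representative points of the site, and let $r\approx\|y-c\|$. For \emph{every} point $x$ of the site, the detour $\|x-y\|+r$ estimates $\|x-c\|$ well enough for \eqref{eq:inv}. (The same detour underlies terminal embeddings~\cite{EFN17}.) So the site needs to learn only an index and an exponent. It can also send $x$ without knowing $c$. The receiver knows that $x$ is within $\rho_x$ of $c$, so it lacks only a few low-order digits of each coordinate.

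\paragraph{Analyzing the sample.}
If a query is farther than $\rho_x/\eps$ from $x$, then $x$ and its center have almost the same cost, and only the total weight of the cluster matters. This distinction between near and far is standard~\cite{CSS21,BCP24}. We implement it by capping the cost of each point at its own threshold $(\rho_x/\eps)^z$. The capped and reweighted costs are uniformly bounded, so one chaining argument, in the spirit of~\cite{CLSS22}, handles them all. No classification of points or clusters into rings, groups, bands, or types is needed.

\section{Distributed Clustering in the Blackboard Model}
We describe the protocol in terms of a coordinator. On the blackboard, site~$1$ plays this role and all messages are written on the board. Lemmas~\ref{lem:bicriteria}, \ref{lem:encode}, and~\ref{lem:coreset} hold in both models.

\subsection{Constant-Factor Bicriteria Algorithm}
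Each site stores the labels and radii of its own points, with all radii initially infinite. To \emph{announce} a new center is to have the sites update them so that \eqref{eq:inv} holds, no radius increases, and every nonzero radius lies between $1$ and $O(\sqrt d\Delta)$. On the blackboard this is free: the center is already on the board, so each point takes its nearest center and $\rho_x=\dist(x,S)$, with $\gamma_x=0$.

Let $D_i:=\sum_{x\in X_i}\rho_x^z$. Algorithm~\ref{alg:bicriteria} uses the lazy sampling of~\cite{CWWZ26}, in which the coordinator holds possibly outdated upper bounds $\widetilde D_i\ge D_i$. We refresh a bound whenever its site is called.

\begin{algorithm}[ht]
\caption{Bicriteria approximation}\label{alg:bicriteria}
\begin{algorithmic}[1]
\STATE Site $1$ sends one of its points, which is announced as $c_1$. Each site $i$ sends $\widetilde D_i\gets\up{D_i}$.
\WHILE{$|S|<K$ and $\widetilde D:=\sum_i\widetilde D_i>0$}
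\STATE The coordinator calls one site, choosing $i$ with probability $\widetilde D_i/\widetilde D$.
\STATE Site $i$ returns at most one point, choosing $x\in X_i$ with probability $\rho_x^z/\widetilde D_i$.
\STATE Site $i$ sends $\widetilde D_i\gets\up{D_i}$.
\STATE If a point was returned, it is appended to $S$ and announced.
\ENDWHILE
\STATE Each site sends $\up{D_i}$, and the coordinator sends $R:=\up{\sum_i\up{D_i}}$ to all sites.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bicriteria}
It is likely that Algorithm~\ref{alg:bicriteria} ends with $D\le R\lesssim\OPT$ and, apart from the announcements, uses $\tO(s\min\{k,\log(n\Delta)\}+dk\log(n\Delta))$ bits.
\end{lemma}
\begin{proof}
Radii never increase, so $\widetilde D_i\ge\up{D_i}$ at all times. A call to site $i$ is \emph{stale} if this inequality is strict. A stale call at least halves $\widetilde D_i$, whose nonzero values lie between $1$ and $(nd\Delta)^{O(1)}$. Also, a center must be announced between two stale calls to the same site. So each site receives at most $\min\{K,O(\log(nd\Delta))\}$ stale calls. Any other call returns a point with probability $D_i/\widetilde D_i\ge1/2$. The expected number of these other calls is thus at most $2K$, and it is likely that there are at most $KL$. Each call and each report costs $O(L)$ bits, and the centers cost $O(Kd\log(2\Delta))$ bits in total. This proves the communication bound.

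Given the past, a call returns $x$ with probability $\rho_x^z/\widetilde D$, which is proportional to $\rho_x^z$ whatever the bounds $\widetilde D_i$ are. So the next center is $x$ with probability $\rho_x^z/D$, and Lemma~\ref{lem:adaptive} applies. Finally, $D\le R\le4D$.
\end{proof}

\subsection{\texorpdfstring{$(1+\eps)$}{(1+eps)}-Coreset Construction}
To sample, the sites need estimates $\widetilde n_j$ such that
\begin{equation}\label{eq:count}
n_j/(4L^2)\le\widetilde n_j\le n_j\qquad\text{for every nonempty cluster }j.
\end{equation}
We obtain them by the usual subsampling at geometric rates; see, for example,~\cite{GT01}.

\begin{lemma}\label{lem:count}
With $\tO(s+k\log n)$ bits on the blackboard, the sites can compute estimates for which \eqref{eq:count} is likely.
\end{lemma}
\begin{proof}
For each integer $0\le\ell\le\log n$, each point $x$ independently creates a token $(j(x),\ell)$ with probability $2^{-\ell}$. The sites write their tokens in turn, omitting any token that already appears $L^2$ times. This takes $O(s+KL^3\log n)$ bits. Let $\widetilde n_j$ be the largest $2^\ell$ for which $(j,\ell)$ appears $L^2$ times, or $1$ if there is none.

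The number of tokens $(j,\ell)$ created is binomial with mean $n_j2^{-\ell}$. By Bernstein's inequality, except with probability $2e^{-\Omega(L^2)}$, it is less than $L^2$ if $2^\ell>n_j$, and at least $L^2$ if $2^\ell\le n_j/(2L^2)$. A union bound over the $2^{O(L)}$ pairs $(j,\ell)$ gives \eqref{eq:count}.
\end{proof}

Points are sent by modular quantization, as in distributed mean estimation~\cite{DGM21,MJST20}.

\begin{lemma}\label{lem:encode}
From $x$, $j(x)$, and $\rho_x$ alone, a site can deterministically form a message of $O(dL)$ bits from which anyone who knows $S$ recovers a point $x'$ with $\|x'-x\|\le\eps\rho_x$.
\end{lemma}
\begin{proof}
The site sends $j(x)$ and $\eta:=\up{\eps\rho_x/(2\sqrt d)}$. If $\eta=0$, then $x':=c_{j(x)}$ equals $x$. Otherwise let $x':=\eta\lfloor x/\eta\rfloor$, with the floor taken coordinatewise, so that $\|x'-x\|\le\eta\sqrt d\le\eps\rho_x$. In each coordinate, the integer vectors $\lfloor x/\eta\rfloor$ and $\lfloor c_{j(x)}/\eta\rfloor$ differ by at most $\lceil\rho_x/\eta\rceil\le Q:=\lceil2\sqrt d/\eps\rceil$. The receiver knows the second vector, so it suffices to send the first modulo $2Q+1$.
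\end{proof}

\begin{algorithm}[ht]
\caption{Coreset construction, given labels, radii, $R$, and the estimates $\widetilde n_j$}\label{alg:coreset}
\begin{algorithmic}[1]
\STATE Each point $x$ is kept independently with probability $p_x:=\up{\min\{1,\lambda(k\rho_x^z/R+1/\widetilde n_{j(x)})\}}$.
\STATE For each kept point $x$, its site sends $p_x$ and the message of Lemma~\ref{lem:encode}.
\STATE The output consists of the decoded points $x'$, with weights $1/p_x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:coreset}
Suppose that $D\le R\lesssim\OPT$ and that \eqref{eq:count} holds. Then it is likely that Algorithm~\ref{alg:coreset} outputs a $(1+O(\eps))$-strong coreset of $\tO(k/\eps^{2+z})$ points and uses $\tO(s+dk/\eps^{2+z})$ bits.
\end{lemma}
\begin{proof}
By \eqref{eq:count}, $\sum_xp_x\le2\lambda(k+4KL^2)=\tO(k/\eps^{2+z})$. Markov's inequality and Lemma~\ref{lem:encode} give the bounds on size and communication.

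Let $X'$ consist of the rounded points $x'$ for all $x\in X$, kept or not. For every query $C$, the mean value theorem gives
\[
|\dist(x',C)^z-\dist(x,C)^z|\le z\eps\rho_x(\dist(x,C)+\rho_x)^{z-1}\lesssim\eps\,(\dist(x,C)^z+\rho_x^z).
\]
Since $R\lesssim\OPT\le\cost(X,C)$, summing shows that $\cost(X',C)=(1\pm O(\eps))\cost(X,C)$. Now apply Theorem~\ref{thm:sampling} to $X'$ with the same labels, with radii $2\rho_x$, and with $2^zR$ in place of $R$. The probabilities are large enough because $\widetilde n_j\le n_j$. So it is likely that, for all $C$, the cost of the output differs from $\cost(X',C)$ by $O(\eps)(\cost(X',C)+R)=O(\eps)\cost(X,C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:board}]
Run Algorithm~\ref{alg:bicriteria}, the protocol of Lemma~\ref{lem:count}, and Algorithm~\ref{alg:coreset}. Announcements are free, so the theorem follows from Lemmas~\ref{lem:bicriteria}, \ref{lem:count}, and~\ref{lem:coreset}.
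\end{proof}

\section{Distributed Clustering in the Coordinator Model}
Only the announcements and the estimates $\widetilde n_j$ need a different implementation. For the announcements we use a binary search over distance scales with a randomized test at each scale, following Kushilevitz, Ostrovsky, and Rabani~\cite{KOR00}. Our test uses random Fourier features~\cite{RR07}.

\begin{lemma}\label{lem:nn}
Suppose that the coordinator holds $c\in[\Delta]^d$ and a site holds a nonempty set $Y\subseteq[\Delta]^d$ of at most $k$ points. With private coins and $\tO(1)$ bits, the site can find $y\in Y$ and a number $r$ such that $\|y-c\|\le r\le4\dist(c,Y)$, except with probability $O(4^{-L})$.
\end{lemma}
\begin{proof}
There are at most $(\Delta^d+1)^{k+1}$ input pairs. By Fact~\ref{fact:newman} with $\delta=4^{-L}$, we may use public coins at a cost of $O(L)$ bits.

To test a scale $t>0$, draw fresh standard Gaussian vectors $g_1,\dots,g_{L^2}\in\R^d$. The coordinator sends each phase $\langle g_\ell,c\rangle/t$ modulo $2\pi$ to within $0.1$, using $O(1)$ bits per phase. For every $y\in Y$, the site can then compute the average of $\cos(\langle g_\ell,c-y\rangle/t)$ over $\ell$ to within $0.1$. Each term has expectation $\exp(-\|c-y\|^2/(2t^2))$. By Hoeffding's inequality, all the computed values are within $0.2$ of these expectations, except with probability $2ke^{-L^2/200}$. Say that $y$ \emph{passes} if its value exceeds $0.37$. Since $e^{-2}+0.2<0.37<e^{-1/2}-0.2$, every $y$ with $\|y-c\|\le t$ passes, and no $y$ with $\|y-c\|\ge2t$ passes. The site replies whether some point passed.

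Run a binary search over $t\in\{\frac12,1,2,4,\dots,\up{\sqrt d\Delta}\}$. It makes $O(L)$ tests, all of which are correct except with probability $O(4^{-L})$. Every point passes at the largest scale, so the search finds a scale $t$ at which some $y$ passes, such that either $t=\frac12$ or no point passed at $t/2$. In the first case $\|y-c\|<1$, so $y=c$ and we take $r=0$. In the second case $\|y-c\|<2t$ and $\dist(c,Y)>t/2$, and we take $r=2t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Each site fixes a set $Y_i\subseteq X_i$ of at most $k$ points that minimizes $\cost(X_i,Y_i)$. Put $\gamma_x:=\dist(x,Y_i)$ for $x\in X_i$. Moving each center of an optimal solution for $X$ to its nearest point of $X_i$ at most doubles its distance to any point of $X_i$. Hence $\sum_x\gamma_x^z\le2^z\,\OPT$.

To announce a center $c=c_j$, the coordinator runs Lemma~\ref{lem:nn} with every site $i$, on the set $Y_i$. The site obtains $y$ and $r$. For each $x\in X_i$ with $\|x-y\|+r<\rho_x$, it sets $\rho_x\gets\|x-y\|+r$ and $j(x)\gets j$. Since $\|y-c\|\le r\le4\dist(c,Y_i)\le4(\|x-c\|+\gamma_x)$, we have
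\[
\|x-c\|\le\|x-y\|+r\le\|x-c\|+2r\le9\|x-c\|+8\gamma_x.
\]
So \eqref{eq:inv} is maintained. Radii never increase, and each of $\|x-y\|$ and $r$ is zero or lies between $1$ and $O(\sqrt d\Delta)$. The at most $sK$ runs of Lemma~\ref{lem:nn} cost $\tO(sk)$ bits. For the analysis, replace any wrong answer by a correct one. Lemma~\ref{lem:bicriteria} applies to the corrected execution of Algorithm~\ref{alg:bicriteria}, which equals the real one except with probability $O(sK4^{-L})=O(1/L)$.

Next, site $i$ sends $\up{n_{ij}}$ for every $j$, where $n_{ij}$ is the number of its points with label $j$. The coordinator sends $\widetilde n_j:=\frac14\up{\sum_i\up{n_{ij}}}$ to all sites. This costs $\tO(sk)$ bits, and $n_j/4\le\widetilde n_j\le n_j$, so \eqref{eq:count} holds. Finally the parties run Algorithm~\ref{alg:coreset}, in which only the coordinator needs to know $S$. Lemmas~\ref{lem:bicriteria} and~\ref{lem:coreset} complete the proof.
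\end{proof}

\appendix
\section{Sensitivity Sampling for \texorpdfstring{$(k,z)$}{(k,z)}-Clustering}\label{app:sampling}
We prove Theorem~\ref{thm:sampling}. The first lemma gives nets for capped cost vectors. It describes a center relative to the nearest data point, as in terminal embeddings~\cite{EFN17,NN19}, and discretizes the direction by the perceptron argument for covering numbers~\cite{Zha02}.

\begin{lemma}\label{lem:net}
For $i=1,\dots,m$, let $y_i\in\R^d$, $w_i>0$, and $0\le\tau_i\le1/w_i$. For a query $C$, define $u^C\in[0,1]^m$ by $u^C_i:=w_i\min\{\dist(y_i,C)^z,\tau_i\}$. For every $\delta\in(0,1]$ there is a set $\calN_\delta\subset\R^m$ with $\log|\calN_\delta|\lesssim k\delta^{-2}\log(2m/\delta)$ such that every query $C$ has some $v\in\calN_\delta$ with
\begin{equation}\label{eq:net}
|v_i-u^C_i|\le\delta\,(u^C_i+1/m)\qquad\text{for all }i.
\end{equation}
\end{lemma}
\begin{proof}
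The vector $u^C$ is the coordinatewise minimum of the vectors $u^{\{c\}}$ for $c\in C$, and \eqref{eq:net} is preserved under such minima. So it suffices to treat $k=1$ and $C=\{c\}$.

Let $y$ be the point $y_i$ nearest to $c$. Write $c=y+r\xi$ with $r\ge0$ and $\|\xi\|=1$, and put $b_i:=y_i-y$. Then $r\le\|y_i-c\|$ and $\|b_i\|\le2\|y_i-c\|$ for all $i$. Let $\theta:=\delta/(8z)$. Start with $\tilde\xi=0$. As long as $|\langle b_i,\xi-\tilde\xi\rangle|>\theta\|b_i\|$ for some $i$, add $\pm\theta b_i/\|b_i\|$ to $\tilde\xi$, with the sign of this inner product. Each step lowers $\|\xi-\tilde\xi\|^2$ by more than $\theta^2$, so there are fewer than $\theta^{-2}$ steps. At the end, the number
\[
q_i(r):=\|b_i\|^2-2r\langle b_i,\tilde\xi\rangle+r^2
\]
differs from $\|y_i-c\|^2=\|b_i-r\xi\|^2$ by at most $2r\theta\|b_i\|\le4\theta\|y_i-c\|^2$. Thus $q_i(r)\ge0$ and $q_i(r)^{z/2}=(1\pm\delta)\|y_i-c\|^z$. Let $v_i$ be $w_i\min\{q_i(r)^{z/2},\tau_i\}$, rounded down to a multiple of $\delta/m$. Then \eqref{eq:net} holds.

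It remains to count the possible vectors $v$. There are $m$ choices for $y$ and, given $y$, at most $(2m+1)^{1/\theta^2}$ choices for $\tilde\xi$. Once both are fixed, $v_i$ is determined by comparing the quadratic $q_i(r)$ with at most $m/\delta$ fixed thresholds, each of which it meets at most twice. So $v$ takes $O(m^2/\delta)$ values as $r$ varies.
\end{proof}

The second lemma shows that sampling preserves capped costs. We symmetrize with a negative offset~\cite{LRS15,ZH16}, which gives a relative error bound without grouping the queries by cost.

\begin{lemma}\label{lem:capped}
For $x\in X$, let $y_x\in\R^d$ and $\tau_x\ge0$, and put $h^C_x:=\min\{\dist(y_x,C)^z,\tau_x\}$. Suppose that $\sum_xp_x\le2^{O(L)}$ and that, for some $B\ge0$, we have $\tau_x\le Bp_x$ whenever $p_x<1$. Then it is likely that, for all queries $C$,
\[
\Big|\sum_x(W_x-1)h^C_x\Big|\lesssim\eps\sum_xh^C_x+\frac{kBL^4}{\eps}.
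\]
\end{lemma}
\begin{proof}
Points with $p_x=1$ contribute no error, so we discard them. The case $B=0$ is then trivial. Assume $B>0$, and let
\[
\Phi:=\sup_C\Big(\Big|\sum_x(W_x-1)h^C_x\Big|-\eps\sum_x(W_x+1)h^C_x\Big)_+.
\]
Writing $W_x+1=(W_x-1)+2$ shows that $(1-\eps)|\sum_x(W_x-1)h^C_x|\le2\eps\sum_xh^C_x+\Phi$ for all $C$. By Markov's inequality, it therefore suffices to prove $\E\Phi\lesssim kBL^3/\eps$.

\emph{Symmetrization.} Let $W'$ be an independent copy of $W$, and let $\sigma_x$ be independent uniform signs. Since $\E W'_x=1$, Jensen's inequality shows that replacing both $1$'s in $\Phi$ by $W'_x$ cannot decrease its expectation. Exchanging $W_x$ and $W'_x$ whenever $\sigma_x=-1$ preserves their joint distribution. By the triangle inequality,
\begin{equation}\label{eq:sym}
\E\Phi\le\E\sup_C\Big(\Big|\sum_x\sigma_x(W_x-W'_x)h^C_x\Big|-\eps\sum_x(W_x+W'_x)h^C_x\Big)_+\le2B\,\E\sup_C\big(|\langle\sigma,u^C\rangle|-\eps\|u^C\|_1\big)_+,
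\end{equation}
where $u^C$ has one coordinate $h^C_x/(Bp_x)$ for each kept point $x$.

\emph{Chaining.} Condition on the set of kept points, and let $m$ be its size. We may assume $m\ge1$. Let $J:=\lceil\log(2/\eps)\rceil$. Take the nets $\calN_{2^{-\ell}}$ of Lemma~\ref{lem:net}, with $w_x=1/(Bp_x)$, for $0\le\ell\le J$; we may choose $\calN_1=\{0\}$. For $\ell\ge1$, let $Z_\ell$ be the maximum of $|\langle\sigma,v-v'\rangle|/\|v-v'\|_2$ over $v\in\calN_{2^{-\ell}}$ and $v'\in\calN_{2^{1-\ell}}$, with $0/0=0$. By Hoeffding's inequality and a union bound, $\Pr[Z_\ell^2\ge t]\le2|\calN_{2^{-\ell}}||\calN_{2^{1-\ell}}|e^{-t/2}$, so $\E Z_\ell^2\lesssim k4^\ell\log(2m/\eps)$. By Cauchy--Schwarz,
\[
Z:=\sum_{\ell=1}^J2^{-\ell}Z_\ell\qquad\text{satisfies}\qquad\E Z^2\lesssim kJ^2\log(2m/\eps).
\]

Fix a query $C$, put $u:=u^C$, and let $v^\ell\in\calN_{2^{-\ell}}$ satisfy \eqref{eq:net}, so that $v^0=0$. The vector with coordinates $u_x+1/m$ has entries at most $2$ and $\ell_1$ norm $M:=\|u\|_1+1$, so its $\ell_2$ norm is at most $\sqrt{2M}$. Hence $\|v^\ell-v^{\ell-1}\|_2\le3\cdot2^{-\ell}\sqrt{2M}$ and $\|u-v^J\|_1\le\eps M/2$. Telescoping and the AM--GM inequality give
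\[
|\langle\sigma,u\rangle|\le\sum_{\ell=1}^JZ_\ell\|v^\ell-v^{\ell-1}\|_2+\|u-v^J\|_1\le3Z\sqrt{2M}+\frac{\eps M}2\le\eps M+\frac{9Z^2}\eps.
\]
So the last supremum in \eqref{eq:sym} is at most $\eps+9Z^2/\eps$. Finally we average over the kept points. We have $J\lesssim L$, and $\E\log(2(m+1)/\eps)\lesssim L$ by concavity, since $\E m\le2^{O(L)}$. Thus $\E\Phi\lesssim kBL^3/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
For a query $C$, put
\[
F_x:=\dist(x,C)^z,\qquad G_x:=\dist(c_{j(x)},C)^z,\qquad\tau_x:=(\rho_x/\eps)^z,
\]
and note that $\sum_xG_x\lesssim\cost(X,C)+R$. For a vector $h$ indexed by $X$, let $\err(h):=|\sum_x(W_x-1)h_x|$. We must bound $\err(F)$. Coordinatewise,
\[
F=G+\min(F,\tau)-\min(G,\tau)+H,\qquad\text{where }H:=(F-\tau)_+-(G-\tau)_+.
\]
We show that it is likely that each of the four terms has error $O(\eps)(\cost(X,C)+R)$ for all $C$.

\emph{The term $G$.} In cluster $j$, each $W_x$ either equals $1$ surely or is at most $n_j/\lambda$. So the total weight of the cluster has mean $n_j$ and variance at most $n_j^2/\lambda$. By Bernstein's inequality, it is $(1\pm\eps)n_j$ except with probability $2e^{-\eps^2\lambda/3}\le2e^{-L^4/3}$. It is therefore likely that this holds for all clusters. Since $G$ is constant on each cluster, we then have $\err(G)\le\eps\sum_xG_x$ for all $C$.

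\emph{The capped terms.} If $p_x<1$, then $\tau_x\le Bp_x$ for $B:=R/(\lambda k\eps^z)$, and $kBL^4/\eps=\eps R$. Lemma~\ref{lem:capped}, applied once with $y_x=x$ and once with $y_x=c_{j(x)}$, bounds the errors of $\min(F,\tau)$ and $\min(G,\tau)$ as required.

\emph{The term $H$.} The distances $\dist(x,C)$ and $\dist(c_{j(x)},C)$ differ by at most $\rho_x$. If $H_x\ne0$, then one of them exceeds $\rho_x/\eps$, so $\dist(c_{j(x)},C)\ge\rho_x/\eps-\rho_x\ge\rho_x/(2\eps)$. In that case $F_x=(1\pm2\eps)^zG_x$, and so $|H_x|\le|F_x-G_x|\lesssim\eps G_x$. Using the bound on $\err(G)$, we conclude that
\[
\err(H)\lesssim\eps\sum_x(W_x+1)G_x\lesssim\eps\sum_xG_x.\qedhere
\]
\end{proof}

\end{document}
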